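# Minimax Bounds for Moment-Balanced Instrumental Variables in the Additive Competing Risk Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the additive subdistribution hazard model, Zheng, Dai, Hari and Zhang assumed an independent instrument, motivated their estimator by a second order approximation, and suggested that uncorrelatedness might suffice. We determine the cost of assuming only that the first $m$ moments of the error do not depend on the instrument and covariates. We take a bounded confounder with a constant effect, a linear first stage, a finite-valued instrument and covariates, and censoring that is independent given these variables. Let individual risks be of order $\pi$, and let $k$ be the least integer with $\sqrt{n\pi}\,\pi^k/k!\le1$. Under regularity conditions, and away from the values of $\pi$ at which a bounded $k$ jumps, we find the minimax rate for every $m$. We also find the exact constant when $\pi\to0$ or $m=o(k)$. For rare events with a constant baseline hazard and complete follow-up, the minimax variance is $\max(1,k/m)^2$ times its value under independence. For $m=1$ this factor is $1,4,9,16,\dots$ as $\pi$ passes $n^{-1/3},n^{-1/5},n^{-1/7},\dots$. For fixed $\pi$, root-$n$ estimation is possible exactly when $m$ is at least of order $\log n/\log\log n$.

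## 1. Introduction

In linear regression, an instrumental variable (IV) only has to be uncorrelated with the error. IV methods for additive hazards ask for more. The two-stage estimators [2, 3], the structural cumulative survival estimator [4], and the methods for competing risks [1, 5, 6] rely on independence between the instrument and the confounder or the untreated outcome, or on restrictions that hold in every risk set. The reason is selection. Two groups with equal mean risk but different spreads of risk lose their high-risk members at different speeds.

Zheng et al. [1] raise the question of how much independence is needed. They justify their two-stage estimator by a second order approximation, which uses only a constant mean and a constant variance. They also suggest that a one-stage estimator could replace independence by uncorrelatedness and gain efficiency.

We answer this question with a lower bound for all estimators and an estimator that attains it. Call the instrument *$m$-balanced* if the first $m$ moments of the error do not depend on it or on the covariates. Then $m=1$ is the classical condition, $m=2$ is the second order condition, and $m=\infty$ is independence. The number $k$ in the abstract counts the moments that the data can detect. Under the assumptions of Section 3, the answer depends on

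$$s=\min(1,m/k)^2 .$$

The minimax variance is of order $1/s$ times its value under independence, and we obtain its exact constant when $\pi s\to0$. If also $k\to\infty$, it equals the variance for an independent instrument *with follow-up stopped at the fraction $s$ of the study period*. The lower bound already holds near laws whose instrument is independent, so a preliminary goodness of fit test cannot recover the loss.

We know of no earlier lower bound for this problem, but several of the ideas come from elsewhere. Identification from durations near zero, and its effect on rates, is familiar in mixed proportional hazard models [7, 8]. Evdokimov and Zeleneev [9] let a measurement error shrink with $n$ and treat finitely many of its moments as nuisance parameters. Our estimator for bounded $k$ is in the same spirit. Orthogonal polynomial methods are standard for mixtures [10, 11]. For $m=1$, the factor $k^2$ is the boundary variance factor of polynomial regression [12]. The factor $(m/k)^2$ comes from Müntz's distance formula [13] and is the known threshold for approximation by incomplete polynomials [14–16]. Our contribution is to show that these extremal problems give the minimax risk of the IV problem when the baseline hazard, confounder distribution, competing risk and censoring distribution are all unknown.

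Section 2 gives the model and the estimator. Section 3 states the results, Section 4 works out a binary instrument, and Section 5 discusses limitations. Proofs are in the appendix.

## 2. Model

### 2.1 Notation

Scale the study period to $[0,1]$. Let $T$ be the failure time, $\epsilon\in\{1,2\}$ its cause, and $C\le1$ the censoring time. All competing causes are pooled as cause 2. With $T^*=\min(T,C)$ and $\delta=1(T\le C)$, we observe $n$ independent copies of $(T^*,\delta\epsilon,X_e,Z)$. Here $X_e$ is the exposure, and $Z=(X_I,X_o^{\mathsf T})^{\mathsf T}$ collects the instrument and the measured covariates.

As in the transplant data of [1], $Z$ takes finitely many values $z_0=0,z_1,\dots,z_r$, which we call cells. The matrix $A$ with rows $z_1^{\mathsf T},\dots,z_r^{\mathsf T}$ is fixed and has full column rank. Put $p_l=P(Z=z_l)$ and $G_l(t)=P(C\ge t\mid Z=z_l)$. Norms of functions and unmarked integrals refer to $[0,1]$.

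### 2.2 Structural Additive Model under Moment Balance

We use the model of [1], with the scale $\pi=\pi_n\in(0,1]$ of the subdistribution hazard made explicit:

$$\lambda_1(t\mid X_e,Z,U)=\pi\{h_0(t)+\beta X_e+\beta_o^{\mathsf T}X_o+U\},\qquad X_e=\gamma^{\mathsf T}Z+V. \tag{1}$$

Here $U$ is the total effect of the unmeasured confounders, and $E(V\mid Z)$ is constant. The target is $\beta$. The setting of [1] is $\pi=1$, and $\pi\to0$ describes rare events. The number of cause 1 events is of order $N=n\pi$.

Put $W=\beta V+U$ and $\theta=\beta\gamma+(0,\beta_o^{\mathsf T})^{\mathsf T}$. The bracket in (1) equals $h_0(t)+\theta^{\mathsf T}Z+W$, and $\beta=\theta_1/\gamma_1$. The error $W$ is the quantity integrated out in the two-stage derivation of [1].

Let $L_l(u)=E(e^{-uW}\mid Z=z_l)$. In cell $l$ the subdistribution hazard is $\pi\alpha_l(t)$, where

$$\alpha_l(t)=h_0(t)+\theta^{\mathsf T}z_l-(L_l'/L_l)(\pi t). \tag{2}$$

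The contrast $\Delta=(\alpha_l-\alpha_0)_{l=1}^r$ does not involve $h_0$. If the first $m$ moments of $W$ agree across cells, then $\Delta(t)=A\theta+O(t^m)$ at zero, so $\beta$ is identified.

To describe the attainable precision, define

$$S_l(t)=e^{-\pi\int_0^t\alpha_l},\quad y_l=p_lG_lS_l,\quad v_l=\alpha_l/y_l,\quad \Sigma=\operatorname{diag}(v_1,\dots,v_r)+v_0\mathbf 1\mathbf 1^{\mathsf T}.$$

For an integer $D\ge1$, let $\mathcal F_D$ be the space of vector polynomials

$$\phi(t)=Ab+\sum_{m\le j<D}c_jt^j,\qquad c_j\in\mathbb R^r,$$

and write $b_1(\phi)$ for the first coordinate of $b$. Put

$$J_D=\min_{\phi\in\mathcal F_D,\ b_1(\phi)=1}\int\phi^{\mathsf T}\Sigma^{-1}\phi,\qquad I(t)=\min_{b_1=1}\int_0^t(Ab)^{\mathsf T}\Sigma^{-1}Ab .$$

Finally, let

$$a_j=\sqrt N\,\pi^j/j!,\qquad k=\min\{j:a_j\le1\},\qquad s_D=\min(1,m/D)^2,\qquad s=s_k,$$

and

$$\sigma_n^2(P)=\frac1{N\gamma_1^2J_k}. \tag{3}$$

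### 2.3 Estimation

Set $\kappa=0$ if $k$ is constant, and $\kappa=\lceil k/\sqrt{\log k}\,\rceil$ if $k\to\infty$.

*Step 1.* Estimate $\gamma$ by least squares with an intercept. Let $\hat G_l$ be the Kaplan–Meier estimator of $G_l$. With the censoring weights of [17], put

$$\hat y_l(t)=\frac1n\sum_{Z_i=z_l}\Big\{1(T_i^*\ge t)+1(T_i^*<t,\ \delta_i\epsilon_i=2)\frac{\hat G_l(t)}{\hat G_l(T_i^*)}\Big\},$$

$$\hat\Lambda_l(t)=\frac1N\sum_{Z_i=z_l}\frac{1(T_i^*\le t,\ \delta_i\epsilon_i=1)}{\hat y_l(T_i^*)},\qquad \hat\Gamma=(\hat\Lambda_l-\hat\Lambda_0)_{l=1}^r .$$

*Step 2.* Estimate $\Sigma$ from $n'=\lceil n/\log N\rceil$ observations withheld from all other steps. On this subsample, take difference quotients of $\hat\Lambda_l$ over windows of length $(n'\pi)^{-1/4}$, divide by $\hat y_l$, and truncate to $[1/M,M^3]$, with $M$ as in Section 3. This gives $\hat v_l$ and $\hat\Sigma$. Since $n'=o(n)$, we keep writing $n$ for the size of the main sample.

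Let $\hat\phi$ attain $\hat J=J_{k+2\kappa}(\hat\Sigma)$, and put $K=\hat\Sigma^{-1}\hat\phi/\hat J$. The normal equations give

$$\int K^{\mathsf T}q=b_1(q)\quad(q\in\mathcal F_{k+2\kappa}),\qquad \int K^{\mathsf T}\hat\Sigma K=1/\hat J. \tag{4}$$

*Step 3.* If $k\to\infty$, choose a law in the class $\mathcal P_n$ of Section 3 whose contrast $\tilde\Delta$ minimizes $\sup_t|\hat\Gamma(t)-\int_0^t\tilde\Delta|$ to within $1/N$. The choice can be made measurably from a countable dense family. Let $\tilde\theta$ be its coefficient. If $k$ is constant, set $\tilde\Delta=0$ and $\tilde\theta=0$. The estimator and its variance estimate are

$$\hat\beta=\frac1{\hat\gamma_1}\Big\{\tilde\theta_1+\int K^{\mathsf T}(d\hat\Gamma-\tilde\Delta\,dt)\Big\},\qquad \hat\sigma_n^2=\frac1{N\hat\gamma_1^2\hat J}. \tag{5}$$

## 3. Theoretical Results

Fix $M>\max(r+1,30)$. The order $m\in\{1,2,\dots,\infty\}$ may depend on $n$. Let $\mathcal P_n$ be the class of laws satisfying (1) and Assumptions 1–4.

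**Assumption 1:** $E(W^j\mid Z)$ is constant for every positive integer $j\le m$.

**Assumption 2:** Each $p_l$ and $|\gamma_1|$ is at least $1/M$. Each of $|X_e|$, $|W|$ and $|\theta|$ is at most $M$.

**Assumption 3:** $h_0$ is $M$-Lipschitz, and $1/M\le h_0(t)+\theta^{\mathsf T}Z+W\le M$ on $[0,1]$.

**Assumption 4:** Given $Z$, the censoring time is independent of $(T,\epsilon,X_e,U)$. On $[0,1]$, each $G_l$ is $M$-Lipschitz and $T$ has no atoms. Also $P(T>1,C=1\mid Z)\ge1/M$.

**Assumption 5:** $N\to\infty$. Either $k\to\infty$, or $k$ is constant and $n^{-1/(2k-1)}\ll\pi\ll n^{-1/(2k+1)}$.

Assumption 5 covers every fixed $\pi$, for which $k\sim\log n/(2\log\log n)$. It also covers $\pi=n^{-a}$ with $0<a<1$, unless $1/a$ is an odd integer.

We call $P_n^0\in\mathcal P_n$ a *reference sequence* if the following hold with constants free of $n$:

- $W$ is independent of $(Z,X_e)$ and has a density bounded away from zero on a fixed interval.
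- The cumulative incidence of cause 2 given $(X_e,Z,U)$ is a function $F_2(t\mid X_e,X_o)$, and $P(T>1\mid X_e,Z,U)$ is bounded away from zero.
- Assumptions 2–4 hold with a constant smaller than $M$.

One example takes $Z$ uniform on the cells and $V,W$ uniform on $[0,1]$, all independent, with

$$X_e=X_I+V,\quad\theta=0,\quad h_0=1,\quad F_2(t)=t/10,\quad C=1. \tag{6}$$

**Theorem 1 (lower bound):** Suppose Assumptions 1–5 hold. Let $P_n^0$ be any reference sequence and $\sigma_n=\sigma_n(P_n^0)$.

(a) Suppose $\pi s\to0$. For each real $h$ and all large $n$ there is $P_n^h\in\mathcal P_n$ with $\beta(P_n^h)=\beta(P_n^0)+h\sigma_n$ such that, under $P_n^0$, the log likelihood ratio of the observed sample is

$$h\xi_n-h^2/2+o_p(1),\qquad \xi_n\to_d\xi\sim\mathcal N(0,1). \tag{7}$$

For every bounded, continuous, even loss $\Psi$ that is nondecreasing on $[0,\infty)$,

$$\liminf_n\ \inf_{\check\beta}\ \sup_{P\in\mathcal P_n}E_P\Psi\Big(\frac{\check\beta-\beta(P)}{\sigma_n(P)}\Big)\ge E\Psi(\xi). \tag{8}$$

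(b) Whether or not $\pi s\to0$, there is $c>0$ such that

$$\liminf_n\ \inf_{\check\beta}\ \sup_{P\in\mathcal P_n}P\{|\check\beta-\beta(P)|\ge c(Ns)^{-1/2}\}>0 .$$

The proof changes $\beta$ and conceals the change by altering moments of $W$ above order $m$. If $V$ is independent of $Z$ under $P_n^0$, it remains independent of $(Z,W)$ under $P_n^h$. The bound therefore survives if one also assumes an independent first stage error and balance of all joint moments of $(U,V)$ up to order $m$.

**Theorem 2 (attainment):** Under Assumptions 1–5, the estimator (5) satisfies $\hat\beta-\beta=O_p\{(Ns)^{-1/2}\}$ uniformly over $\mathcal P_n$. If $\pi s\to0$, then uniformly over $\mathcal P_n$,

$$(\hat\beta-\beta)/\sigma_n(P)\to_d\mathcal N(0,1),\qquad \hat\sigma_n/\sigma_n(P)\to_p1 .$$

In that case (8) is an equality, and Wald intervals have uniformly correct asymptotic coverage.

The difficulty is that eliminating $h_0$ leaves ratios of Laplace transforms, which polynomials of degree about $k$ need not approximate well enough. Step 3 leaves only the difference of two nearby ratios to be approximated.

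**Theorem 3 (size of the loss):** Under Assumptions 1–5, $J_k\asymp s$ uniformly over $\mathcal P_n$. Moreover:

(a) If $\Sigma$ is constant in time, then $J_k=sI(1)$.

(b) If $k\to\infty$, then $J_k/I(s)\to1$ uniformly over $\mathcal P_n$.

Under independence $J_k=I(1)$. With independence and follow-up ending at time $s$, formula (3) becomes $1/\{N\gamma_1^2I(s)\}$. This is the sense in which $m$ moments are worth the first fraction $s$ of follow-up. The next theorem shows that the cutoff is sharp even for fixed $\pi$.

**Theorem 4 (the cutoff time):** Suppose Assumptions 1–5 hold, $k\to\infty$ and $s\to s_*>0$. Let $P_n^0$ be a reference sequence and $g\in L^2([0,1];\mathbb R^r)$. There are $P_n\in\mathcal P_n$ with

$$\sqrt N\{\Delta(P_n)-\Delta(P_n^0)\}\to g\quad\text{in }L^2$$

if and only if $g=Ab$ almost everywhere on $[0,s_*]$ for some constant $b$. Every such sequence has $\sqrt N\{\theta(P_n)-\theta(P_n^0)\}\to b$.

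Thus, at the scale of sampling error, moment balance restricts the hazard contrast exactly as independence does before time $s_*$. It imposes no restriction afterwards.

## 4. Binary instrument example

Let $Z=X_I\in\{0,1\}$, so that $\Sigma=v_0+v_1$. The first stage is automatically linear, even for a binary exposure. Assumption 1 with $m=1$ says exactly that $\operatorname{Cov}(X_I,U)=0$.

Suppose $\pi\to0$, $h_0$ is constant and $C=1$. Then $\Sigma(t)=\Sigma(0)+O(\pi)$, and Theorems 1–3 give Table 1.

**Table 1.** Limiting ratio of the minimax variance to its value under independence.

| Order of incidence | $k$ | $m=1$ | $m=2$ | $m=3$ |
|---|---|---|---|---|
| $n^{-1}\ll\pi\ll n^{-1/3}$ | 1 | 1 | 1 | 1 |
| $n^{-1/3}\ll\pi\ll n^{-1/5}$ | 2 | 4 | 1 | 1 |
| $n^{-1/5}\ll\pi\ll n^{-1/7}$ | 3 | 9 | 9/4 | 1 |
| $n^{-1/7}\ll\pi\ll n^{-1/9}$ | 4 | 16 | 4 | 16/9 |

Once $k\ge2$, adding the constant variance condition halves the standard error. The optimal weights change sign. For example, $K(t)$ tends to $4-6t$ for $(m,k)=(1,2)$, and to $(9-15t^2)/4$ for $(m,k)=(2,3)$.

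For fixed $\pi$ and fixed finite $m$, with any admissible baseline hazard and censoring, Theorem 3(b) gives

$$\sigma_n^2\sim\frac1{N\gamma^2}\Big\{\frac{\alpha_0(0)}{p_0}+\frac{\alpha_1(0)}{p_1}\Big\}\Big(\frac{\log n}{2m\log\log n}\Big)^2 .$$

Neither the censoring distribution nor the competing risk enters this constant.

With the censoring weights of Step 1, the two-stage estimator is $\hat\beta_{TS}=\hat\gamma^{-1}\int\hat w\,d\hat\Gamma$. Here $\hat w$ is proportional to $\hat y_0\hat y_1/(\hat y_0+\hat y_1)$ and integrates to one. Let $w$ be its population version.

**Proposition 1:** In this design, let $m<\infty$ be fixed and $N\to\infty$. Uniformly over $\mathcal P_n$,

$$\hat\beta_{TS}-\beta=\gamma^{-1}\int w(\Delta-\theta)+O_p(N^{-1/2}).$$

The supremum over $\mathcal P_n$ of the absolute value of the first term is of exact order $\pi^m$.

So the second order condition makes the two-stage estimator uniformly $\sqrt N$-consistent exactly when $\pi=O(n^{-1/5})$. For fixed $\pi$ it does not ensure consistency. At the sample size of the transplant study in [1], $n^{-1/3}\approx0.10$ and $n^{-1/5}\approx0.25$. These thresholds hold only up to constants, but they suggest that the first steps of Table 1 occur at ordinary incidences.

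## 5. Discussion

The independence assumption of [1] can be weakened to finitely many moment conditions while keeping consistency and normal inference. The variance then increases by a factor of order $\max(1,k/m)^2$, and no one-stage estimator avoids this. One could instead require the instrument to be uncorrelated with $e^{-\pi tU}$ for every $t$. For a binary instrument and bounded $U$, however, that is independence again.

We have not determined the minimax constant when $\pi s$ stays away from zero, where we prove the rate and Theorem 4. Nor have we treated the boundaries between the rows of Table 1. The estimator uses $m$, $\pi$ and $M$, and we have not studied its finite sample performance or the computation in Step 3. The lower bound persists in any larger model. The upper bound uses finitely many cells, a bounded confounder, and effects that are constant in time.

## Appendix

The positive constants $B$ and $c$ may change from line to line but do not depend on $n$. We prove uniform statements along an arbitrary sequence $P_n\in\mathcal P_n$ and pass to subsequences freely.

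By (2), $\alpha_l$ is a weighted mean of the bracket in (1), so $1/M\le\alpha_l\le M$. Also $M^{-2}\le y_l\le1$, and both functions are uniformly Lipschitz. By the Arzelà–Ascoli theorem, we may assume that $\Sigma$ converges uniformly to a continuous positive definite limit. We may also assume that $\pi$ and $s$ converge.

The sequence $a_j$ is nonincreasing, and $a_{k-1}>1$ gives $k=O(\log N)$. If $k\to\infty$, then $\kappa=o(k)$, $a_{k+\kappa}\le k^{-\kappa}$ and $a_{k-\kappa-1}\ge(k-\kappa)^\kappa$. Hence, in both cases of Assumption 5,

$$B^ka_{k+\kappa}\to0,\qquad B^k/a_{k-\kappa-1}\to0\qquad\text{for every fixed }B. \tag{9}$$

We use the following classical facts [13].

- The orthonormal Legendre polynomial of degree $j$ on a fixed interval has absolute coefficient sum at most $B^{j+1}$.
- A polynomial $q$ of degree less than $D$ has coefficients at most $B^D\|q\|_2$ in absolute value. It satisfies $\|q\|_\infty\le D\|q\|_2$ and Markov's inequality $\|q'\|_\infty\le2D^2\|q\|_\infty$.

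We also use Bernstein's theorem: functions that are analytic and uniformly bounded on a fixed complex neighbourhood of $[0,1]$ can be approximated on $[0,1]$ to within $Be^{-cD}$ by polynomials of degree at most $D$.

### Two lemmas on polynomials

For $m\le D$, let $\psi_D$ be the polynomial $1+\sum_{m\le j<D}c_jt^j$ of least $L^2$ norm. Lemmas 1 and 2(b) are $L^2$ forms of known facts about incomplete polynomials [13–16]. We include short proofs.

**Lemma 1:**

(a) $\int\psi_Dq=s_Dq(0)$ for every $q$ in the span of $1,t^m,\dots,t^{D-1}$. In particular, $\|\psi_D\|_2^2=s_D$.

(b) If $m\to\infty$, then $\|\psi_D-1_{[0,s_D]}\|_2^2=o(s_D)$.

(c) If $s_D\to0$, then $\int_{t_0}^1\psi_D^2=o(s_D)$ for every $t_0>0$.

**Proof:** The function $\int\psi_D(t)t^x\,dt=(x+1)^{-1}+\sum c_j(x+j+1)^{-1}$ vanishes at $x=m,\dots,D-1$ and has residue one at $-1$. It therefore equals

$$\frac{m/D}{x+1}\prod_{j=m}^{D-1}\frac{j-x}{j+x+1}.$$

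Taking $x=0$ proves (a).

Put $f(t)=\psi_D(s_Dt)1(s_Dt\le1)$. The same formula gives, for real $y$,

$$\int_0^\infty f(t)t^{-1/2+\mathrm iy}dt=\frac{e^{\mathrm i\Theta(y)}}{1/2+\mathrm iy},\qquad \Theta(y)=2\sum_{j=m}^{D-1}\Big\{y\log\Big(1+\frac1j\Big)-\arctan\frac y{j+1/2}\Big\}.$$

For fixed $y$, the summand is $O(j^{-2})$. If $m\to\infty$, then $\Theta\to0$ pointwise. Dominated convergence and Plancherel's identity for the Mellin transform give $f\to1_{[0,1]}$ in $L^2(0,\infty)$, which is (b). If $m$ is constant and $D\to\infty$, then $\Theta$ converges pointwise, so $f$ again converges in $L^2(0,\infty)$. In either case $\int_{t_0/s_D}^\infty f^2\to0$ when $s_D\to0$, which is (c). ∎

**Lemma 2:**

(a) If $\Sigma$ is constant, then $J_D=s_DI(1)$. Hence $J_D\asymp s_D$ whenever the eigenvalues of $\Sigma(t)$ lie in $[c,B]$.

(b) Let $D\to\infty$ and $s_D\to s_*>0$. If $\phi_n\in\mathcal F_D$ converges weakly in $L^2$ to $g$, then $\phi_n(0)$ converges, and $g$ equals its limit almost everywhere on $[0,s_*]$.

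(c) Let $D\to\infty$, and let $\Sigma_n$ converge uniformly to a continuous positive definite $\Sigma$. Then $J_D(\Sigma_n)/I(s_D)\to1$, with $I$ computed from $\Sigma$. If also $s_D\to0$, the minimizer satisfies $\|\phi\|_1=o(\|\phi\|_2)$.

**Proof:** Replacing $m$ by $\min(m,D)$ changes neither $\mathcal F_D$ nor $s_D$, so assume $m\le D$.

(a) Each coordinate of $\phi-\phi(0)\psi_D$ is orthogonal to $\psi_D$. For constant $\Sigma$ this gives $\int\phi^{\mathsf T}\Sigma^{-1}\phi\ge s_D\,\phi(0)^{\mathsf T}\Sigma^{-1}\phi(0)$, with equality at $\phi=\phi(0)\psi_D$.

(b) For $0<t_0<s_*$ let $D'=\lceil m/\sqrt{t_0}\,\rceil$, which is eventually at least $D$. By Lemma 1,

$$s_{D'}\phi_n(0)=\int\psi_{D'}\phi_n\to\int_0^{t_0}g .$$

Since $s_{D'}\to t_0$ and $t_0$ is arbitrary, the claim follows.

(c) Replacing $\Sigma_n$ by $\Sigma$ multiplies every quadratic form by $1+o(1)$, uniformly. If $s_D\to s_*>0$, the trial functions $Ab\,\psi_D$ give $\limsup J_D\le I(s_*)$. The minimizers are bounded in $L^2$, so part (b) and weak lower semicontinuity give the reverse inequality.

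If $s_D\to0$, let $b^*$ minimize $R(b)=(Ab)^{\mathsf T}\Sigma(0)^{-1}Ab$ subject to $b_1=1$. Then $I(s_D)\sim s_DR(b^*)$. By Lemma 1(c), the trial function $\phi^*=Ab^*\psi_D$ has the same asymptotic cost. Conversely, take an admissible $\phi$ with $\phi(0)=Ab$, and put $x=\Sigma(0)^{-1}Ab$. Then

$$\{s_DR(b)\}^2=\Big(\int\psi_Dx^{\mathsf T}\phi\Big)^2\le\int\phi^{\mathsf T}\Sigma^{-1}\phi\ \int\psi_D^2\,x^{\mathsf T}\Sigma x .$$

The last integral is $s_DR(b)\{1+o(1)\}$, uniformly in $b$. Thus $J_D\sim s_DR(b^*)$.

By Pythagoras' identity, the minimizer satisfies $\|\phi-\phi^*\|_2^2=o(s_D)$. Finally, $\|\psi_D\|_1\le\sqrt{t_0s_D}+o(\sqrt{s_D})$ for every $t_0>0$, so $\|\phi\|_1=o(\sqrt{s_D})$. ∎

Since $\kappa=o(k)$, Lemma 2 implies

$$J_{k-\kappa}/J_k\to1,\qquad J_{k+2\kappa}/J_k\to1. \tag{10}$$

### Proof of Theorem 1

We first show that balanced confounders can produce every small perturbation in $\mathcal F_{k-\kappa}$.

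**Lemma 3:** Let $P_n^0$ be a reference sequence. Let $\phi\in\mathcal F_{k-\kappa}$ satisfy $\|\phi\|_2=O(N^{-1/2})$ and $\phi(0)=Ab$. For large $n$ there is a law in $\mathcal P_n$ with coefficient $\theta+b$ whose contrast is $\Delta(P_n^0)+\phi+o(N^{-1/2})$, uniformly in $t$. It has the same $h_0$, $\alpha_0$, $F_2$, $G_l$ and law of $(Z,X_e)$ as $P_n^0$. Under it, $W$ is independent of $X_e$ given $Z$, and Assumptions 2–4 hold with a constant smaller than $M$.

**Proof:** Let $\mu$ be the reference law of $W$, with Laplace transform $L$. We leave cell 0 unchanged. If $m\ge k-\kappa$, then $\phi$ is constant and we keep $\mu$ in every cell. Otherwise fix $l\ge1$, write $\phi_l(t)-\phi_l(0)=\sum c_jt^j$, and put

$$Q(u)=\sum_{j=m}^{k-\kappa-1}\frac{c_ju^{j+1}}{(j+1)\pi^j},\qquad f=-LQ .$$

Then $Q'(\pi t)=\phi_l(t)-\phi_l(0)$, and $|Q|+|Q'|\le Bk/\sqrt N$ on $[0,\pi]$. Since $|c_j|\le B^k/\sqrt N$, every derivative of $Q$ at zero is bounded by $\eta=B^k/a_{k-\kappa-1}$. Leibniz's rule gives $|f^{(j)}(0)|\le(1+M)^j\eta$ for all $j$.

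Let $D=k+\kappa$. On the interval where $\mu$ has a density bounded below, let $\nu$ be the signed measure with a polynomial density of degree at most $D$ such that

$$\int(-x)^j\,\nu(dx)=f^{(j)}(0),\qquad 0\le j\le D .$$

Expanding in Legendre polynomials bounds this density by $B^k\eta$, which tends to zero by (9). Because $f(u)=O(u^{m+1})$, the moments of $\nu$ of orders $0,\dots,m$ vanish. So $\mu+\nu$ is eventually a probability measure with the same support and the same first $m$ moments as $\mu$. Use it as the law of $W$ in cell $l$, independently of $X_e$.

Its Laplace transform is $L(1-Q)+R$, where the derivatives of $R$ at zero vanish up to order $D$ and satisfy $|R^{(j)}(0)|\le B^j$ afterwards. On $[0,\pi]$, by (9),

$$|R|+|R'|\le B^k\pi^D/D!=B^ka_D/\sqrt N=o(N^{-1/2}).$$

The negative logarithmic derivative of the transform therefore changes by

$$\frac{Q'-(R/L)'}{1-Q+R/L}=Q'+O(k^2/N)+o(N^{-1/2}).$$

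Now replace $\theta$ by $\theta+b$. This determines new values of $\beta$ and $\beta_o$, and we set $U=W-\beta V$ with the new $\beta$. By (2), the contrast changes as claimed. As functions of $(Z,W)$, the individual hazards change by $o(1)$. The two cumulative incidences thus still sum to less than one, and Assumptions 2–4 hold with a constant smaller than $M$. ∎

To prove the theorem, let $\phi$ be $h\gamma_1\sigma_n$ times the minimizer for $J_{k-\kappa}$ at $P_n^0$. By (10),

$$N\int\phi^{\mathsf T}\Sigma^{-1}\phi\to h^2 .$$

Put $\chi=\Sigma^{-1}\phi$ and $\chi_0=-\sum_{l\ge1}\chi_l$, so that $\phi_l=v_l\chi_l-v_0\chi_0$. Define $P_n^h$ by applying Lemma 3 and then adding $v_0\chi_0$ to $h_0$. The added function has supremum norm and Lipschitz constant $O(k^3/\sqrt N)=o(1)$, so $P_n^h\in\mathcal P_n$.

The effect changes by exactly $h\sigma_n$. Each $\alpha_l$, $0\le l\le r$, changes by $v_l\chi_l+o(N^{-1/2})$. In particular, $\sigma_n(P_n^h)/\sigma_n\to1$. Also

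$$\zeta_n:=\max_l\|S_l^h/S_l-1\|_\infty\le B\pi\{\|\phi\|_1+o(N^{-1/2})\}=O(n^{-1/2}).$$

If $\pi\to0$, this is $o(n^{-1/2})$. The same holds if $s\to0$, by Lemma 2(c).

Consider one observation in cell $l$ with $T^*=t$. Its likelihood ratio $\rho$ is

$$\rho=\begin{cases}\alpha_l^hS_l^h/(\alpha_lS_l)&\text{after a cause 1 failure,}\\ 1&\text{after a cause 2 failure,}\\ (S_l^h-F_2)/(S_l-F_2)&\text{after censoring,}\end{cases}$$

evaluated at $t$. The denominators are bounded away from zero. Hence $\rho=1+\varphi+R$, where

$$\varphi=1(\delta\epsilon=1)\frac{\chi_l(T^*)}{y_l(T^*)},\qquad |R|\le B\zeta_n+o(N^{-1/2})1(\delta\epsilon=1).$$

Observed cause 1 failures in cell $l$ have subdensity $\pi y_l\alpha_l$. Therefore

$$nE\varphi^2=N\sum_{l=0}^r\int v_l\chi_l^2=N\int\phi^{\mathsf T}\Sigma^{-1}\phi\to h^2,\qquad nER^2\le Bn\zeta_n^2+o(1).$$

Moreover, $\sup|\rho-1|\to0$ and $E\rho=1$.

If $\pi s\to0$, then $nER^2\to0$ and $n(E\varphi)^2=n(ER)^2\to0$. A Taylor expansion gives

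$$\sum_i\log\rho_i=\sum_i(\varphi_i-E\varphi)-h^2/2+o_p(1).$$

Since $\varphi$ is linear in $h$ and tends to zero uniformly, Lindeberg's theorem gives (7).

The local asymptotic minimax theorem [18, Theorem 3.11.5] states that, under (7), every estimator $\check h$ satisfies

$$\sup_{H\text{ finite}}\ \liminf_n\ \max_{h\in H}E_{P_n^h}\Psi(\check h-h)\ge E\Psi(\xi).$$

Apply it to $\check h=\{\check\beta-\beta(P_n^0)\}/\sigma_n$. This proves (8), because $\sigma_n(P_n^h)/\sigma_n\to1$ and $\Psi(cx)\to\Psi(x)$ uniformly in $x$ as $c\to1$.

For (b), take $h=1$. In all cases $nE(\rho-1)^2=O(1)$, so the two sample distributions have bounded chi-square divergence. Their total variation distance is then bounded away from one. Their effects differ by $\sigma_n\asymp(Ns)^{-1/2}$, and the two-point testing bound gives (b). ∎

### Proof of Theorem 2

**Lemma 4:** Let $\Delta$ and $\tilde\Delta$ be the contrasts of two laws in $\mathcal P_n$, and put $e=\Delta-\tilde\Delta$. Suppose $k\to\infty$ and $\sup_t|\int_0^te|\le x/\sqrt N$. Then there is $q\in\mathcal F_{k+2\kappa}$ with $q(0)=e(0)$ and

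$$\|e-q\|_\infty\le(1+x)\,o(N^{-1/2}),$$

uniformly in $x$ and the two laws. If $k$ is constant, there is $q\in\mathcal F_k$ with $q(0)=\Delta(0)$ and $\|\Delta-q\|_\infty=o(N^{-1/2})$.

**Proof:** On the rectangle $|\operatorname{Re}u|\le2$, $|\operatorname{Im}u|\le1/M$, we have $|L_l|\le e^{2M}$ and $\operatorname{Re}L_l\ge e^{-2M}\cos1$. For constant $k$, take the Taylor polynomial of $\Delta$ of degree less than $k$. It lies in $\mathcal F_k$ by Assumption 1, and its error is $O(\pi^k)=o(N^{-1/2})$.

Now let $k\to\infty$ and fix $l$. We have $e_l(t)-e_l(0)=(f_1/f_2)(\pi t)$, where

$$f_1=(L_0'L_l-L_l'L_0)\tilde L_0\tilde L_l-(\tilde L_0'\tilde L_l-\tilde L_l'\tilde L_0)L_0L_l,\qquad f_2=L_0L_l\tilde L_0\tilde L_l .$$

The entire function $f_1$ has $f_1^{(j)}(0)=0$ for $j<m$, and $|f_1^{(j)}(0)|\le(4M)^{j+1}$ for all $j$. Let $q_1$ be the Taylor polynomial of $f_1(\pi t)$ of degree less than $k+\kappa$. Its error is at most $B^ka_{k+\kappa}/\sqrt N=o(N^{-1/2})$. By Bernstein's theorem, some $q_2$ of degree at most $\kappa$ approximates $1/f_2(\pi t)$ to within $Be^{-c\kappa}$.

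Take $e_l(0)+q_1q_2$ as the $l$th coordinate of $q$, and let $\omega$ be its uniform error. Since $|f_1(\pi t)|\le B\|e_l\|_\infty$,

$$\omega\le o(N^{-1/2})+Be^{-c\kappa}\|e_l\|_\infty .$$

Markov's inequality, applied to the primitive of this coordinate of $q$, gives

$$\|e_l\|_\infty\le\omega+Bk^2(x/\sqrt N+\omega).$$

As $k^2e^{-c\kappa}\to0$, these two inequalities give the bound. Finally, $e(0)=A(\theta-\tilde\theta)$, so $q\in\mathcal F_{k+2\kappa}$. ∎

We next show that

$$\|\hat y_l-y_l\|_\infty=O_p(n^{-1/2}),\qquad \sup_t\Big|\hat\Lambda_l(t)-\int_0^t\alpha_l\Big|=O_p(N^{-1/2}). \tag{11}$$

For a cell of size $n_l$, the inequality of [19] states that, with an absolute constant $B$,

$$P\Big\{\sqrt{n_l}\,\sup_{t\le1}P(T>t\mid Z=z_l)\,|\hat G_l(t)-G_l(t)|>x\Big\}\le2.5e^{-2x^2+Bx}.$$

By Assumption 4, replacing $\hat G_l$ by $G_l$ in $\hat y_l$ costs $O_p(n^{-1/2})$. The result has mean $y_l$ and is built from empirical distribution functions with bounded weights. This gives the first bound.

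The number of observed cause 1 failures in cell $l$ is binomial with mean $O(N)$. Conditioning on it and using the Dvoretzky–Kiefer–Wolfowitz inequality shows that their counting process is uniformly within $O_p(\sqrt N)$ of its mean. Integrate by parts against the bounded monotone function $1/y_l$, and then use the first bound. This gives the second.

Apply (11) to the withheld sample. Since $\alpha_l$ is Lipschitz and $n'\pi\to\infty$, we get $\|\hat\Sigma-\Sigma\|_\infty\to_p0$. Condition on that sample from now on. By (4), (10) and Lemma 2,

$$\hat J/J_k\to_p1,\qquad J_k\int K^{\mathsf T}\Sigma K\to_p1,$$

$$\|K\|_2\asymp s^{-1/2},\qquad \|K\|_\infty\le Bk\|K\|_2,\qquad \|K\|_1\ge c .$$

Let $\hat\theta_1$ be the bracket in (5), and $e=\Delta-\tilde\Delta$. If $k\to\infty$, Step 3 and (11) give $\sup_t|\int_0^te|=O_p(N^{-1/2})$. In both cases take $q$ from Lemma 4. By (4), $\int K^{\mathsf T}q=\theta_1-\tilde\theta_1$, so

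$$\hat\theta_1-\theta_1=\int K^{\mathsf T}(d\hat\Gamma-\Delta\,dt)+\int K^{\mathsf T}(e-q).$$

The last term is $o_p(\|K\|_2/\sqrt N)=o_p(\sigma_n)$.

Put $K_0=-\sum_{l\ge1}K_l$, and let $l_i$ be the cell of subject $i$. By (11),

$$\int K^{\mathsf T}d\hat\Gamma=\frac1N\sum_i1(\delta_i\epsilon_i=1)\frac{K_{l_i}(T_i^*)}{y_{l_i}(T_i^*)}+O_p(n^{-1/2}\|K\|_1).$$

The leading term has mean $\int K^{\mathsf T}\Delta$ and variance

$$N^{-1}\int K^{\mathsf T}\Sigma K+O(n^{-1}\|K\|_1^2).$$

Its independent summands are bounded by $Bk\|K\|_2/N=o(\sigma_n)$. The first stage error is $O_p(n^{-1/2})$, which is also $O_p(n^{-1/2}\|K\|_1)$.

The ratio of $n^{-1/2}\|K\|_1$ to $\sigma_n$ is of order $\sqrt\pi\,\|K\|_1/\|K\|_2$. It is always bounded, which proves the rate. It tends to zero if $\pi\to0$, and by Lemma 2(c) also if $s\to0$. Lindeberg's theorem and Slutsky's lemma then give the remaining claims. ∎

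### Proof of Theorem 3

Apply Lemma 2(a) and (c) with $D=k$ along subsequences on which $\Sigma$ converges. ∎

### Proof of Theorem 4

Suppose $P_n$ exists. Apply Lemma 4 to $P_n$ and $P_n^0$. It gives $q_n\in\mathcal F_{k+2\kappa}$ with $\sqrt Nq_n\to g$ in $L^2$ and $q_n(0)=A\{\theta(P_n)-\theta(P_n^0)\}$. Lemma 2(b) and the full rank of $A$ give the necessity and the last claim.

Conversely, if $s_*=1$, apply Lemma 3 to $\phi=Ab/\sqrt N$. If $s_*<1$, first take

$$g=Ab\,1_{[0,s_*]}+\sum_{j=1}^{j_0}c_j1_{(t_{j-1},t_j]},\qquad s_*=t_0<\dots<t_{j_0}=1 .$$

Put $D_0=k-\kappa$ and $D_j=\lceil m/\sqrt{t_j}\,\rceil$ for $j\ge1$. Eventually $m\le D_j\le k-\kappa$, so

$$\phi=N^{-1/2}\Big\{Ab\,\psi_{D_0}+\sum_{j=1}^{j_0}c_j(\psi_{D_j}-\psi_{D_{j-1}})\Big\}$$

lies in $\mathcal F_{k-\kappa}$. By Lemma 1(b), $\sqrt N\phi\to g$, and Lemma 3 supplies $P_n$. These step functions are dense among the stated $g$, so a diagonal argument completes the proof. ∎

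### Proof of Proposition 1

By (11), $\|\hat w-w\|_\infty=O_p(n^{-1/2})$. Since $w$ is uniformly Lipschitz, (11) and integration by parts give the expansion. Taylor's theorem gives $|\Delta-\theta|\le B\pi^m$, which is the upper bound.

For the lower bound, start from (6). Let $f\ge0$ be a nonzero smooth function with compact support in $(0,1)$ and Laplace transform $L_f$. In cell 1, add $\eta f^{(m+1)}$ to the density of $W$, for a small fixed $\eta>0$. The first $m$ moments are unchanged, so the new law lies in $\mathcal P_n$. At $u=\pi t$,

$$\Delta(t)-\theta=-\frac d{du}\log\{1+\eta u^{m+1}L_f(u)/L_0(u)\}.$$

Both transforms come from positive measures on $[0,1]$, so $|(\log(L_f/L_0))'|\le1$. Hence the derivative of $u^{m+1}L_f/L_0$ is at least $mu^mL_f/L_0$ on $[0,1]$. It follows that $\Delta(t)-\theta\le-c(\pi t)^m$. Since $w\ge c$, the bias is at least $c\pi^m$ in absolute value. ∎
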